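# The worst-case error of aggregated Tikhonov solutions without a stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares aggregate of a prescribed set of Tikhonov solutions of a linear ill-posed problem when no stopping rule is used. We bound its worst-case error, with absolute constants, by the two usual terms and a third one, $\delta^{3/2}\kappa^{-1/2}$, where $\kappa$ is a Christoffel-type quantity. For compact operators whose consecutive singular values have bounded ratios, we prove a corresponding lower bound. Both bounds also cover RatCG and CGNE. For such operators we determine all a priori parameter choices that converge, and all that have optimal order, for every solution that is not a finite combination of singular vectors. In particular, $m$ comparable parameters can be tuned to the optimal order for the source exponent $\mu$ if and only if $\mu\le m\le\mu+\frac32$.

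## 1 Introduction

Let $A:X\to Y$ be a bounded linear operator between Hilbert spaces, and suppose that $x^\dagger$ is to be recovered from data $z$ with $\|z-Ax^\dagger\|\le\delta$. Given several Tikhonov solutions
$$x_{\alpha_i}=(A^*A+\alpha_iI)^{-1}A^*z,\qquad i=1,\dots,n,$$
the aggregation method returns their linear combination with the smallest residual. The idea of aggregation goes back to [1]. We use the least-squares version of [8, 9], and we call $(\alpha_1,\dots,\alpha_n)$ a *pool*.

Kindermann [8] proved that the method has optimal order if the $\alpha_i$ are bounded away from zero and solutions are added only until the discrepancy principle is met. He also showed that for a fixed pool the aggregate is discontinuous in the data. The discontinuities, however, occur only at data with finitely many singular components. Neither result describes the most direct use of the method, in which one chooses a pool and aggregates all of it. We therefore ask:

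- How large can the error be for a given pool and a given $x^\dagger$?
- Which a priori choices of the pool converge, and which have optimal order?
- How quickly is accuracy lost when a pool is extended too far?

The main result, Theorem 1, gives upper and lower bounds for arbitrary pools. The lower bound and all consequences below require a compact operator whose consecutive singular values have bounded ratios. For pools of bounded size with $\alpha_i\le\|A\|^2=1$, and a sufficiently smooth $x^\dagger$ with infinitely many singular components, the worst-case error has the exact order
$$\prod_i\alpha_i\;+\;\frac{\delta}{\sqrt{\min_i\alpha_i}}\;+\;\frac{\delta^{3/2}}{\sqrt{\prod_i\alpha_i}}\tag{1}$$
as $\delta\to0$ (Theorem 2). For example, each of $x_\delta,x_{2\delta},x_{3\delta}$ converges to such an $x^\dagger$ at the rate $\delta^{1/2}$, but the worst-case error of their aggregate does not tend to zero.

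Theorem 3 answers the second question for solutions with infinitely many singular components. Theorem 4 answers the third for geometric pools $\alpha_i=\vartheta^i$ in a model with polynomial decay. There, $k$ superfluous solutions multiply the error by roughly $\vartheta^{-k^2/4}$.

The third term in (1) has a simple heuristic explanation. To fit noise of size $\delta$ at a small eigenvalue $\lambda$ of $AA^*$, the spectral filter must have size $1/\lambda$ near the origin. This costs about $\kappa/\lambda$ in the rest of the residual, where $\kappa$ is defined in (3) below. Least squares accepts the cost down to $\lambda\approx\kappa/\delta$, and the resulting error is $\delta/\sqrt\lambda$. Our main tools, Lemmas 2 and 3, make the two directions of this argument rigorous, with constants independent of $n$.

The closest earlier work is that of Eicke, Louis and Plato [2], who showed that no a priori stopping rule makes CGNE a regularization method for all solutions. Our lower bound quantifies their device of perturbing the data along a singular vector with a small singular value. The known rates for rational Krylov methods [4, 8] concern the discrepancy principle. From the theory of CGNE we use Nemirovskii's residual estimate [10], in the exponential form of Hucker and Reiß [7], and the spectral splitting of the error in [3, 6]. Combinations of Tikhonov solutions with data-independent weights were studied by Hämarik, Palm and Raus [5]. They reach qualification $m$ with $m$ solutions, and no term like the third one in (1) arises. We are not aware of an earlier occurrence of this term, even for CGNE.

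## 2 Preliminaries

The spaces are real. After restricting and scaling $A$, we assume that it is injective with dense range and that $\|A\|=1$. Put $H=A^*A$ and $B=AA^*$, with spectral measures $E$ and $F$. Let $y=Ax^\dagger$ and $m_z=\|F(\cdot)z\|^2$. We write $\mathcal P^k$ for the polynomials of degree at most $k$, $\mathcal P^k_1$ for those with $p(0)=1$, and $\|p\|_\infty=\max_{[0,1]}|p|$.

For lower bounds we use the following assumption.

**(G)** $A$ is compact of infinite rank, and the eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots$ of $H$ satisfy $\lambda_{j+1}\ge\gamma\lambda_j$ for some $\gamma\in(0,1)$.

This allows polynomial as well as geometric decay. Under (G), every interval $[\gamma t,t]$ with $0<t\le1$ contains an eigenvalue. We denote the corresponding orthonormal eigenbasis of $H$ by $(v_j)$.

### 2.1 Representation

A pool is any list $(\alpha_1,\dots,\alpha_n)\in(0,\infty]^n$ with $n\ge1$. Set
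$$\rho(\lambda)=\prod_{i=1}^n\Big(1+\frac\lambda{\alpha_i}\Big)^{-1},\qquad\sigma=\sum_{i=1}^n\frac1{\alpha_i}.$$
The *aggregate* $x(z)$ is the unique minimizer of $\|Ax-z\|$ over
$$\{(q\rho)(H)A^*z:\ q\in\mathcal P^{n-1}\}.\tag{2}$$
For distinct finite $\alpha_i$, partial fractions show that (2) is the span of the $x_{\alpha_i}$. Taking all $\alpha_i=\infty$ gives the $n$th CGNE iterate, and taking $\lceil n/2\rceil$ of them infinite gives RatCG [8, 9]. The residuals of the elements of (2) are exactly the vectors $(p\rho)(B)z$ with $p\in\mathcal P^n_1$.

We study the worst-case error
$$\mathcal E(\delta)=\sup_{\|z-y\|\le\delta}\|x(z)-x^\dagger\|$$
by means of
$$\kappa(z)=\min_{q\in\mathcal P^{n-1}_1}\|B\,(q\rho)(B)z\|,\qquad\kappa_\delta=\inf_{\|z-y\|\le\delta}\kappa(z).\tag{3}$$
Thus $\kappa(z)^2$ is the Christoffel function of $\lambda^2\rho^2\,dm_z$ at the origin.

We call $z$ *regular* if $\kappa(z)>0$, that is, if $m_z$ is not concentrated on fewer than $n$ points. For regular $z$ and distinct finite $\alpha_i$, the number $\kappa(z)$ is the minimum of $\|A\sum c_ix_{\alpha_i}\|$ subject to $\sum c_i/\alpha_i=1$. Hence
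$$\kappa(z)^{-2}=\mathbf b^TG^{-1}\mathbf b,\qquad \mathbf b=(1/\alpha_i)_i,\quad G=(\langle Ax_{\alpha_i},Ax_{\alpha_j}\rangle)_{ij},$$
where $G$ is the Gram matrix that the algorithm computes anyway.

### 2.2 Facts about the residual polynomials

Let $z$ be regular and $d\nu=\rho^2\,dm_z$. For $0\le k\le n$, let $p_k$ minimize $\int p^2\,d\nu$ over $\mathcal P^k_1$. Then
$$\int\lambda\,p_k\,q\,d\nu=0\qquad(q\in\mathcal P^{k-1}).\tag{4}$$
As orthogonal polynomials, the $p_k$ have simple zeros $0<\theta_{1,k}<\dots<\theta_{k,k}\le1$, and these interlace: $\theta_{j,k}<\theta_{j,k-1}<\theta_{j+1,k}$ (see [6, Chapter 2]). We write
$$P_k=-p_k'(0)=\sum_j\frac1{\theta_{j,k}},\quad P=P_n\ge n,\quad D=P+\sigma,\quad\theta_j=\theta_{j,n},\quad r=p_n\rho,$$
and indicate the dependence on $z$ where necessary. With this notation,
$$z-Ax(z)=r(B)z,\qquad x(z)=\frac{1-r}{\lambda}(H)A^*z.$$
This is the factorization into a CGNE part and an iterated Tikhonov part given in [8].

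The next lemma collects standard facts. Part (iii) is from [10, 7].

**Lemma 1.** Let $z$ be regular.

(i) $0<P_k-P_{k-1}\le1/\theta_1$ for $1\le k\le n$.

(ii) On $[0,\theta_1]$, which contains $[0,1/P]$,
$$(1-P\lambda)_+\le p_n\le e^{-P\lambda},\qquad(1-D\lambda)_+\le r\le(1+D\lambda)^{-1}.$$

(iii) $\int p_k^2\,d\nu\le\int e^{-P_k\lambda}\,d\nu$ for $1\le k\le n$.

(iv) The polynomials $q_j=p_n/(1-\lambda/\theta_j)$ satisfy $\int\lambda^2q_j^2\,d\nu=\theta_j\int\lambda q_j^2\,d\nu$. The minimizer in (3) is a convex combination of them. Moreover,
$$\int\lambda q^2\,d\nu\le P\int\lambda^2q^2\,d\nu\qquad(q\in\mathcal P^{n-1}).$$

*Proof.* Interlacing gives $0<P_k-P_{k-1}\le1/\theta_{1,k}\le1/\theta_1$. Part (ii) follows from the product forms of $p_n$ and $\rho$.

For (iii), let $\theta=\theta_{1,k}$ and apply (4) to $p_k/(\theta-\lambda)$. This yields
$$\int p_k^2\,d\nu=\int\frac{p_k^2}{1-\lambda/\theta}\,d\nu\le\int_{[0,\theta]}p_k\,d\nu\le\int e^{-P_k\lambda}\,d\nu .$$

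The identity in (iv) is (4) with $q=q_j$. For $i\ne j$, the product $q_iq_j$ is $p_n$ times a polynomial of degree $n-2$. By (4), the $q_j$ therefore form a basis of $\mathcal P^{n-1}$ that is orthogonal for both $\lambda\,d\nu$ and $\lambda^2d\nu$. The inequality follows from $1/\theta_j\le P$. Since $q_j(0)=1$, the minimizer has coefficients with sum one, proportional to $(\int\lambda^2q_j^2\,d\nu)^{-1}$. ∎

## 3 Error estimates for an arbitrary pool

### 3.1 The upper bound

In the analysis of CG-type methods, $P$ is normally controlled by the stopping rule. The following inequality takes over that role.

**Lemma 2.** For regular $z$,
$$P\,\kappa(z)\le4e\,\|e^{-PB/8}\rho(B)z\|.$$

*Proof.* Suppose first that $\theta_1\le4/P$. On $[0,2\theta_1]$ we have $|q_1|\le1$. By Lemma 1(iv),
$$\kappa(z)^2\le\int\lambda^2q_1^2\,d\nu=\int(2\theta_1\lambda-\lambda^2)q_1^2\,d\nu\le\theta_1^2\,\nu([0,2\theta_1])\le\frac{16e^2}{P^2}\int e^{-P\lambda/4}\,d\nu .$$

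Now suppose that $\theta_1>4/P$. By Lemma 1(i), there is a $k$ with $P/4\le P_k\le P/2$. The polynomial $(p_k-p_n)/((P-P_k)\lambda)$ belongs to $\mathcal P^{n-1}_1$. By (4), $p_k-p_n$ is orthogonal to $p_n$ in $L^2(\nu)$. Hence Lemma 1(iii) gives
$$\frac{P^2}4\kappa(z)^2\le\int(p_k-p_n)^2\,d\nu\le\int p_k^2\,d\nu\le\int e^{-P\lambda/4}\,d\nu .\qquad∎$$

**Proposition 1.** Let $z$ be regular with $\|z-y\|\le\delta$, and put $b=\|e^{-PH/16}\rho(H)x^\dagger\|$. Then
$$\|x(z)-x^\dagger\|\le3b+\delta\sqrt\sigma+3\delta\sqrt P\le9b+\delta\sqrt\sigma+14\,\frac{\delta^{3/2}}{\sqrt{\kappa(z)}}.\tag{5}$$

*Proof.* Let $\xi=\rho(H)x^\dagger$ and $\eta=\|e^{-PB/8}A\xi\|$. Since $\sqrt t\,e^{-t/16}\le2$ for $t\ge0$, we have $\sqrt P\,\eta\le2b$. Decompose
$$x(z)-x^\dagger=\frac{1-\rho}\lambda(H)A^*(z-y)+d,\qquad d=\frac{1-p_n}\lambda(H)A^*\rho(B)(z-y)-p_n(H)\xi .$$
The first summand has norm at most $\delta\sqrt\sigma$, because $0\le1-\rho\le\min(1,\sigma\lambda)$. Lemma 1(ii) gives
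$$\|E([0,1/P])d\|\le\delta\sqrt P+b .$$
Furthermore, $Ad=\rho(B)(z-y)-r(B)z$, and $\|r(B)z\|\le\eta+\delta$ by Lemma 1(iii). Therefore
$$\|E((1/P,1])d\|\le\sqrt P\,\|Ad\|\le2\delta\sqrt P+2b .$$
This proves the first inequality.

If $\delta\le\eta$, then $\delta\sqrt P\le2b$. Otherwise Lemma 2 gives $P\kappa(z)\le4e(\eta+\delta)\le8e\delta$. As $3\sqrt{8e}<14$, the second inequality holds in both cases. ∎

### 3.2 The lower bound

Assume (G). Given $z$ and an eigenvalue $\lambda_0$ of $B$, choose a unit eigenvector $u$ with $F(\{\lambda_0\})z=\zeta u$ and $\zeta\ge0$. We call $z+\epsilon u$ the *$\epsilon$-perturbation of $z$ at $\lambda_0$*. Its spectral measure is $m_z$ plus a point mass at $\lambda_0$ of size
$$M=(\zeta+\epsilon)^2-\zeta^2\ge\epsilon^2 .$$
In particular, it is regular if $z$ is.

We use two such perturbations. The first makes $D$ large, and the second is then amplified by a factor of order $\sqrt D$.

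**Lemma 3.** For regular $z$ and $\epsilon>0$, there is a regular $z'$ with $\|z'-z\|\le\epsilon$ and $D(z')\ge\gamma\epsilon/(5\kappa(z))$.

*Proof.* Write $\kappa=\kappa(z)$. If $\kappa>\epsilon$, take $z'=z$, since $D\ge1$. Otherwise choose an eigenvalue $\lambda_0\in[\gamma\kappa/\epsilon,\kappa/\epsilon]$. If $D(z)\lambda_0\ge\frac12$, we can again take $z'=z$.

In the remaining case, let $q$ be the minimizer in (3) for $z$. On $[0,\theta_1]$ every $q_j$ is at least $p_n$. Lemma 1(ii) and (iv) thus give $(q\rho)(\lambda_0)\ge r(\lambda_0)\ge\frac12$.

Let $z'$ be the $\epsilon$-perturbation at $\lambda_0$, and put $W=M\,(q\rho)(\lambda_0)^2\ge\epsilon^2/4$. Applying the inequality of Lemma 1(iv) to $z'$ and this $q$, we obtain
$$D(z')\ge\frac{\lambda_0W}{\kappa^2+\lambda_0^2W}\ge\frac{\lambda_0\epsilon^2}{4\kappa^2+\lambda_0^2\epsilon^2}\ge\frac{\gamma\epsilon}{5\kappa}.\qquad∎$$

**Lemma 4.** For regular $z$ and $\epsilon>0$, there is a $z'$ with $\|z'-z\|=\epsilon$ and $\|x(z')-x(z)\|\ge\frac\epsilon2\sqrt{\gamma D(z)}$.

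*Proof.* Let $D=D(z)$, choose an eigenvalue $\lambda_0\in[\gamma/D,1/D]$, and let $z'$ be the $\epsilon$-perturbation at $\lambda_0$. The two minimality properties read
$$\int r_z^2\,dm_z\le\int r_{z'}^2\,dm_z,\qquad\int r_{z'}^2\,dm_z+Mr_{z'}(\lambda_0)^2\le\int r_z^2\,dm_z+Mr_z(\lambda_0)^2 .$$
Together with Lemma 1(ii), they imply $|r_{z'}(\lambda_0)|\le r_z(\lambda_0)\le(1+D\lambda_0)^{-1}$. Consequently,
$$\langle x(z')-x(z),A^*u\rangle=(\zeta+\epsilon)(1-r_{z'}(\lambda_0))-\zeta(1-r_z(\lambda_0))\ge\epsilon(1-r_z(\lambda_0))\ge\frac{\epsilon D\lambda_0}2 .$$
Divide by $\|A^*u\|=\sqrt{\lambda_0}$ and use $D\lambda_0\ge\gamma$. ∎

### 3.3 The main result

**Theorem 1.** For every pool, every $x^\dagger\in X$ and every $\delta>0$,
$$\mathcal E(\delta)\le9\,\|e^{-nH/16}\rho(H)x^\dagger\|+\delta\sqrt\sigma+14\,\frac{\delta^{3/2}}{\sqrt{\kappa_\delta}} .$$
If (G) holds, then also
$$\mathcal E(\delta)\ge\frac\gamma{72}\max\Big\{\delta\sqrt{n+\sigma},\ \frac{\delta^{3/2}}{\sqrt{\kappa_{\delta/2}}}\Big\}.$$
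Here $1/0=\infty$.

*Proof.* If $\kappa_\delta>0$, all admissible data are regular, and the upper bound follows from (5) and $P\ge n$. If $\kappa_\delta=0$, it is trivial.

For the lower bound, let $z_0$ be regular with $\|z_0-y\|\le\delta/2$, and put $\epsilon=\delta/4$. Apply Lemma 3 to $z_0$ to obtain $z_1$, and Lemma 4 to $z_1$ to obtain $z_2$. Both lie within $\delta$ of $y$, so
$$\mathcal E(\delta)\ge\frac12\|x(z_2)-x(z_1)\|\ge\frac\delta{16}\sqrt{\gamma D(z_1)},\qquad D(z_1)\ge\max\Big\{n+\sigma,\frac{\gamma\delta}{20\,\kappa(z_0)}\Big\}.$$
Regular data are dense, as one sees by perturbing at $n$ distinct eigenvalues. Also, $\kappa$ is upper semicontinuous, being an infimum of continuous functions. Hence the infimum of $\kappa(z_0)$ over the regular points of the ball is $\kappa_{\delta/2}$. Finally, $16\sqrt{20}<72$. ∎

**Remark 1.** The iterated Tikhonov solution $\frac{1-\rho}\lambda(H)A^*z$ also lies in (2), and its error is at most $\|\rho(H)x^\dagger\|+\delta\sqrt\sigma$. The third term is therefore caused by choosing the weights by least squares.

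**Remark 2.** Under (G), if $x^\dagger$ is a combination of fewer than $n$ eigenvectors, then $\kappa(y)=0$ and $\mathcal E(\delta)=\infty$ for all $\delta>0$. This is the instability found in [2, 8].

## 4 A priori parameter choice

Throughout this section we assume (G). The symbols $\lesssim$ and $\asymp$ refer to constants independent of $\delta$ and of the pool. These constants may depend on $A$, on $x^\dagger$ and on a bound for the size of the pool, where one is imposed.

### 4.1 Pools of bounded size

We call $x^\dagger$ *nondegenerate* if it is not a finite linear combination of eigenvectors of $H$. Put
$$\bar\alpha_i=\min(\alpha_i,1),\qquad\alpha_*=\min_i\bar\alpha_i,\qquad\Pi=\prod_i\bar\alpha_i .$$
Then $1/\alpha_*\le n+\sigma\le2n/\alpha_*$ and
$$2^{-n}\Pi\le\rho(\lambda)\le\Pi\lambda^{-n}\qquad(0<\lambda\le1).\tag{6}$$

**Lemma 5.** Let $x^\dagger$ be nondegenerate and $N\in\mathbb N$. There is a $\delta_0>0$ such that for all pools with $n\le N$,
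$$\|(p\rho)(B)z\|\gtrsim\Pi\,\|p\|_\infty\qquad(p\in\mathcal P^N,\ \|z-y\|\le\delta_0).\tag{7}$$
In particular, $\kappa_\delta\gtrsim\Pi$ for $\delta\le\delta_0$. If moreover $x^\dagger=H^Nw$, then
$$\kappa(y)\le\|\rho(B)y\|\le\|\rho(H)x^\dagger\|\le\Pi\|w\| .\tag{8}$$

*Proof.* By nondegeneracy, $p\mapsto\|p(B)y\|$ is a norm on $\mathcal P^N$, so it is at least $c\|p\|_\infty$ for some $c>0$. With $\delta_0=c/2$ we get $\|p(B)z\|\ge\frac c2\|p\|_\infty$, and (6) gives (7). To bound $\kappa_\delta$, take $p=\lambda q$ and use $|p'(0)|\lesssim\|p\|_\infty$. For (8), take $q=1$ in (3) and use (6). ∎

**Theorem 2.** Assume (G), and let $x^\dagger\in\operatorname{ran}H^N$ be nondegenerate.

(a) Uniformly in $0<\delta\le\delta_0$ and in all pools with $n\le N$,
$$\mathcal E(\delta)\asymp\Pi+\frac\delta{\sqrt{\alpha_*}}+\frac{\delta^{3/2}}{\sqrt\Pi}.$$

(b) Suppose in addition that $\lambda_{j+1}/\lambda_j\to1$. Let $\delta\to0$, and let the pool vary so that $n\le N$ and $\delta\alpha_*/\Pi\to\infty$, which means that the third term dominates. Then
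$$\mathcal E(\delta)=\Big(\frac{3^{3/4}}4+o(1)\Big)\frac{\delta^{3/2}}{\sqrt{\kappa(y)}} .$$

*Proof.* By Lemma 5, the numbers $\kappa_\delta$, $\kappa_{\delta/2}$ and $\kappa(y)$ are all comparable to $\Pi$. Theorem 1 and (8) now give all of (a) except the bound $\mathcal E(\delta)\gtrsim\Pi$. That bound follows from $\|x(y)-x^\dagger\|\ge\|r_y(B)y\|$ and (7). Part (b) is proved in Appendix A. ∎

### 4.2 Characterization of the admissible rules

An *a priori rule* assigns to every $\delta>0$ a pool of arbitrary finite size. All asymptotic relations below refer to $\delta\to0$.

**Theorem 3.** Assume (G) and fix an a priori rule.

(a) $\mathcal E(\delta)\to0$ for every nondegenerate $x^\dagger$ if and only if
$$n=O(1),\qquad\alpha_*\to0,\qquad\frac{\delta^2}{\alpha_*}\to0,\qquad\frac{\delta^3}\Pi\to0 .$$

(b) Let $\mu>0$ and $a=\delta^{2/(2\mu+1)}$. Then $\mathcal E(\delta)=O(\delta^{2\mu/(2\mu+1)})$ for every nondegenerate $x^\dagger\in\operatorname{ran}H^\mu$ if and only if the following three conditions hold for small $\delta$:

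1. $\lceil\mu\rceil\le n=O(1)$;
2. the $\lceil\mu\rceil$ smallest parameters are all comparable to $a$;
3. $\Pi\gtrsim a^{\mu+3/2}$.

*Proof.* Note that $\delta=a^{\mu+1/2}$ and that the rate in (b) is $a^\mu$. Put $k=\lceil\mu\rceil$.

*Sufficiency.* Theorem 1 and Lemma 5 give
$$\mathcal E(\delta)\lesssim\|\rho(H)x^\dagger\|+\delta\alpha_*^{-1/2}+\delta^{3/2}\Pi^{-1/2}.$$
In (a), the first term is eventually at most $\|\alpha_*(H+\alpha_*)^{-1}x^\dagger\|$, so all three terms tend to zero. In (b), we have $\lambda^\mu\rho(\lambda)\le\lambda^\mu(1+\lambda/(Ca))^{-k}\le(Ca)^\mu$, so all three terms are $O(a^\mu)$.

*Necessity of $n=O(1)$.* Otherwise there are $\delta_l\downarrow0$ with $n(\delta_l)>l$. Take $x^\dagger=\sum_jc_jv_j$, with $c_j>0$ decreasing so quickly that $x^\dagger$ lies in the range of every power of $H$ and $\sum_{j>l}c_j^2\le\delta_l^2/4$ for all $l$. The data $A\sum_{j\le l}c_jv_j$ lie within $\delta_l/2$ of $y$ and are not regular. By Theorem 1, $\mathcal E(\delta_l)=\infty$.

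*Necessity of the conditions on $\alpha_*$ and $\Pi$.* Let $n\le N$ for small $\delta$, where we take $N\ge\mu$ in case (b). Apply Theorem 2(a) to any nondegenerate $x^\dagger\in\operatorname{ran}H^N$. Since $\alpha_*^N\le\Pi$, this gives the remaining conditions in (a). In (b) it gives $\alpha_*\gtrsim a$ and condition 3.

*Necessity of $k$ small parameters.* Let $t$ be the $k$th smallest $\bar\alpha_i$, with $t=1$ if $n<k$. It remains to prove $t\lesssim a$. Each factor of $\rho(t)$ is at least $\frac12\min(1,\bar\alpha_i/t)$. Hence
$$t^\mu\rho(t)\ge2^{-N}t^\mu(\alpha_*/t)^{k-1}\gtrsim a^\mu(t/a)^{\mu-k+1},$$
and the last exponent is positive. If $t/a$ is unbounded, there are therefore $\delta_l\downarrow0$ for which the corresponding quantities satisfy $t_l^\mu\rho(t_l)\ge l^2a_l^\mu$.

Let $J_l$ be a set of $N+1$ indices that selects one eigenvalue from each interval $[\gamma^{2i+1}t_l,\gamma^{2i}t_l]$, $0\le i\le N$. These eigenvalues are separated by a fixed multiple of $t_l$. Lagrange interpolation at them gives
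$$\max_{j\in J_l}|p(\lambda_j)|\ge c(N,\gamma)>0\qquad(p\in\mathcal P^N_1).$$
Define $w\in X$ by $\langle w,v_j\rangle^2=2^{-j}+\sum_{l:\,j\in J_l}l^{-2}$. Then $x^\dagger=H^\mu w$ is nondegenerate, and
$$\mathcal E(\delta_l)\ge\|x(y)-x^\dagger\|=\|(p_n\rho)(H)H^\mu w\|\gtrsim l^{-1}t_l^\mu\rho(t_l)\ge l\,a_l^\mu .$$
This contradicts the assumed rate. ∎

The rates in (b) hold for each nondegenerate solution separately. By the lower bound in Theorem 1, for $n\ge2$ they cannot be uniform over a source set, since such a set contains nondegenerate elements arbitrarily close to multiples of an eigenvector.

**Corollary 1.** Assume (G), and consider pools of a fixed number $m$ of parameters, all comparable to some $\alpha(\delta)\to0$. The aggregate converges for every nondegenerate $x^\dagger$ if and only if $\delta^2/\alpha\to0$ and $\delta^3/\alpha^m\to0$. Some choice of $\alpha(\delta)$ gives the rate $\delta^{2\mu/(2\mu+1)}$ for every nondegenerate $x^\dagger\in\operatorname{ran}H^\mu$ if and only if
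$$\mu\le m\le\mu+\tfrac32 .$$

*Proof.* Insert $\alpha_*\asymp\alpha$ and $\Pi\asymp\alpha^m$ in Theorem 3. ∎

The inequality $\mu\le m$ is the familiar saturation. The inequality $m\le\mu+\frac32$ says that a pool can also be too large, even when every parameter in it has the optimal size.

### 4.3 Geometric pools

We now let the pool grow beyond the optimal parameter. Here it matters that the constants in Theorem 1 do not depend on $n$.

**Theorem 4.** Let $A$ be compact with $\lambda_j=j^{-\beta}$, and let $|\langle x^\dagger,v_j\rangle|\asymp j^{-1/2}\lambda_j^\mu$, where $\beta,\mu>0$. Fix $\vartheta\in(0,1)$, put $a=\delta^{2/(2\mu+1)}$, and let $n_\delta$ be the least integer with $\vartheta^{n_\delta}\le a$. For the pool $\alpha_i=\vartheta^i$, $1\le i\le n=n_\delta+k$, we have
$$\mathcal E(\delta)=\delta^{\frac{2\mu}{2\mu+1}}\;\vartheta^{-k^2/4}\;e^{O(k\log k)},$$
uniformly for small $\delta$ and $2\le k\le n_\delta$.

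*Proof.* All constants are independent of $\delta$ and $k$. The assumptions imply $\|E([0,t])x^\dagger\|\lesssim t^\mu$. Let $\rho_0$ be the product of the first $n_\delta$ factors of $\rho$. For a fixed integer $N>\mu+\frac32$ and small $\delta$, we have $\rho_0(\lambda)\lesssim\min(1,a/\lambda)^N$. Summing over dyadic intervals gives
$$\|\rho_0(H)x^\dagger\|\lesssim a^\mu,\qquad\|B\rho_0(B)y\|\lesssim a^{\mu+3/2}=\delta a .$$
Also $\delta\sqrt\sigma\lesssim a^\mu\vartheta^{-k/2}$. By Theorem 1, it suffices to prove
$$\delta a\,\vartheta^{k^2/2}e^{-Ck\log k}\le\kappa_\delta\le\kappa_{\delta/2}\le\delta a\,\vartheta^{k^2/2}C^k .\tag{9}$$

*The upper bound in (9).* Choose a constant $c_1>0$ with $\|F([0,c_1a])y\|\le\delta/2$. In (3), take $z=F((c_1a,1])y$ and $q=1$. For $\lambda>c_1a$ we have $\rho(\lambda)\le\rho_0(\lambda)\prod_{i=1}^k(\vartheta^i/c_1)$, which gives the bound.

*Choice of intervals.* For the lower bound we construct $n$ intervals on which the noise cannot cancel the signal. Counting indices shows that
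$$m_y([t,(1+h)t])\gtrsim h\,t^{2\mu+1}\tag{10}$$
whenever the interval lies in $(0,1]$, $h\le\vartheta^{-1/2}$, and $ht^{-1/\beta}$ exceeds a fixed constant. Fix $l_0\ge0$ so large that (10) applies to all the intervals
$$I_l=[\vartheta^{l+l_0+1/2},\vartheta^{l+l_0}],\qquad l\ge1 .$$
With a constant $K$ to be chosen, put
$$k'=k+\lceil K\log k\rceil\le(K+2)k,\qquad\ell=n-k',\qquad T=\max I_{\ell+1}\asymp a\,k^{K\log(1/\vartheta)} .$$
The constants in the last relation do not depend on $K$. Let $J_l=I_l$ for $l\le\ell$. Divide $I_{\ell+1}$ into $2k'$ equal closed intervals, and let $J_{\ell+1},\dots,J_n$ be every second one of them.

Since $k\le n_\delta=O(\log(1/\delta))$, for fixed $K$ and small $\delta$ we have $\ell\ge1$, and (10) applies to every $J_l$. Thus $m_y(J_l)\gtrsim T^{2\mu+1}/k'$. We fix $K$ so large that this gives $m_y(J_l)\ge4\delta^2$ for all $k\ge2$. Then $\|F(J_l)z\|\ge\delta$ whenever $\|z-y\|\le\delta$.

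*Interpolation.* Take such a $z$, let $q\in\mathcal P^{n-1}_1$ and $f=q\rho$, and let $\tau_l$ minimize $|f|$ on $J_l$. Then
$$\|Bf(B)z\|\ge\vartheta^{1/2}\,\delta\,\tau_l\,|f(\tau_l)|\qquad(1\le l\le n).\tag{11}$$
Express $q(0)=1$ by Lagrange interpolation at the $\tau_l$, and use
$$1+\tau_j/\alpha_l\le\max(1,\tau_l/\alpha_l)\,(1+\tau_j/\tau_l).$$
This gives
$$1\le2W\sum_{j=1}^n|f(\tau_j)|\prod_{l\ne j}\frac{\tau_l+\tau_j}{|\tau_l-\tau_j|},\qquad W=\prod_{l=1}^n\max(1,\tau_l/\alpha_l)\le\vartheta^{-k'^2/2}.\tag{12}$$
The bound on $W$ holds because $\tau_l\le\alpha_l$ for $l\le\ell$ and $\tau_l\le\vartheta^{\ell+1}$ for $l>\ell$.

We claim that each product over $l\ne j$ in (12) is at most $C^{k'}$. Two nodes in $I_i$ and $I_{i+d}$, $d\ge1$, contribute at most $(1+\vartheta^{d-1/2})/(1-\vartheta^{d-1/2})$, and the product of these numbers over $d$ converges. Such pairs therefore contribute at most $C^{k'}$ in total. Within $I_{\ell+1}$ we have $|\tau_l-\tau_j|\gtrsim|l-j|\,T/k'$. If $\tau_j$ lies there, the pairs within this interval contribute, for some $0\le i<k'$, at most
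$$\frac{(Ck')^{k'-1}}{i!\,(k'-1-i)!}\le\frac{(2Ck')^{k'-1}}{(k'-1)!}\le C_1^{k'} .$$
This proves the claim.

Finally, $\sum_j1/\tau_j\lesssim k'/a$. Combining (11) and (12), we find
$$\|Bf(B)z\|\ge C^{-k'}\vartheta^{k'^2/2}\,\delta a .$$
Since $k'^2=k^2+O(k\log k)$, this proves (9). ∎

Because $a^\mu\asymp\vartheta^{\mu n_\delta}$, Theorem 4 locates the loss of convergence. If $k/\sqrt{n_\delta}\to t$, the error tends to zero for $t<2\sqrt\mu$ and to infinity for $t>2\sqrt\mu$. By Remark 1, iterated Tikhonov regularization with the same parameters has error $O(a^\mu\vartheta^{-k/2})$. It still converges when $k/n_\delta\to t<2\mu$.

## 4.4 A remark on CGNE

The lower bound also quantifies semiconvergence for pools with large or infinite parameters. Assume (G) and $0\ne x^\dagger\in\operatorname{ran}H^\mu$. In (3), take $z=F((t,1])y$, where $t$ is a sufficiently small multiple of $\delta^{2/(2\mu+1)}$, and let $q$ be the normalized Chebyshev polynomial of degree $n-1$ for $[t,1]$. This gives $\kappa_{\delta/2}\le2\|y\|e^{-2(n-1)\sqrt t}$. Hence, for small $\delta$ and every pool,
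$$\mathcal E(\delta)\ge c\,\delta^{3/2}\exp\big(c\,n\,\delta^{1/(2\mu+1)}\big),$$
with $c>0$ independent of $\delta$ and the pool. This applies in particular to CGNE and RatCG.

## 5 Conclusion

Without a stopping rule, least-squares aggregation has a noise term $\delta^{3/2}\kappa^{-1/2}$ that iterated Tikhonov regularization does not have. For a general pool, the two bounds of Theorem 1 differ by the approximation term and by the radius, $\delta$ or $\delta/2$, in $\kappa$. Under (G), they determine the order of the error for bounded pools and smooth nondegenerate solutions. They also characterize all convergent and all order-optimal a priori rules on the nondegenerate solutions.

Such rules must keep both the number of Tikhonov solutions and the product of their parameters under control. These statements concern worst-case noise. For a particular data set, the size of the additional term in (5) can be computed from the Gram matrix.

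## Appendix A. The asymptotic constant

We prove Theorem 2(b). Write $x^\dagger=H^Nw$, $\kappa=\kappa(y)\asymp\Pi$ and $L=\delta/\kappa$. The hypothesis says that $\alpha_*L\to\infty$. Hence $L\to\infty$, $\sigma=o(L)$ and $\Pi=o(\delta)$. Moreover,
$$\|F([0,\alpha_*])y\|\le\|E([0,\alpha_*])x^\dagger\|\le\alpha_*^N\|w\|=o(\delta).\tag{13}$$
We have to show that $\mathcal E(\delta)/(\delta\sqrt L)\to3^{3/4}/4$. We use repeatedly that all norms on $\mathcal P^N$ are equivalent.

*Lower estimate.* Since $\lambda_{j+1}/\lambda_j\to1$, there is an eigenvalue $\lambda_0\sim\sqrt3/L$. Let $z=y+\delta u$ be the $\delta$-perturbation of $y$ at $\lambda_0$. By (13), $\zeta=o(\delta)$ and $M\sim\delta^2$.

Every admissible residual function has the form $r_y-\lambda f$ with $f\in\rho\mathcal P^{n-1}$. By (4),
$$\int(r_y-\lambda f)^2\,dm_z=\int r_y^2\,dm_y+\|Bf(B)y\|^2+M\big(r_y(\lambda_0)-\lambda_0f(\lambda_0)\big)^2 .$$
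Minimizing, we obtain
$$r_z(\lambda_0)=\frac{r_y(\lambda_0)}{1+M\lambda_0^2/\tilde\kappa^2},\qquad\tilde\kappa=\min\{\|Bf(B)y\|:\ f\in\rho\mathcal P^{n-1},\ f(\lambda_0)=1\}.$$

We have $\rho(\lambda_0)\to1$. By (7), (8) and minimality, the polynomial $p_n$ for the data $y$ stays bounded, so $r_y(\lambda_0)\to1$. For $f=q\rho$, (7) also gives
$$|f(\lambda_0)-f(0)|\le o(1)\|q\|_\infty\le o(1)\,\Pi^{-1}\|Bf(B)y\| .$$
The numbers $1/\tilde\kappa$ and $1/\kappa$ are the norms of the evaluations at $\lambda_0$ and $0$ with respect to $\|Bf(B)y\|$. Hence $\tilde\kappa\sim\kappa$, and $r_z(\lambda_0)\to\frac14$. It follows that
$$\|x(z)-x^\dagger\|\ge\frac{\langle Ax(z)-y,u\rangle}{\sqrt{\lambda_0}}\sim\frac{3\delta}{4\sqrt{\lambda_0}}\sim\frac{3^{3/4}}4\,\delta\sqrt L .$$

*Upper estimate.* As $\frac12<3^{3/4}/4$, we need only consider admissible $z$ whose error is at least $\frac12\delta\sqrt L$. For these, the first inequality in (5) and (8) give $P\gtrsim L$. Thus $\theta_1\le N/P\lesssim1/L$.

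By minimality, $\|r(B)z\|\le\|\rho(B)z\|\lesssim\delta$, so (7) gives $\|p_n\|_\infty\lesssim L$. Hence $(\theta_1-\lambda)q_1=\theta_1p_n$ is bounded. It follows that $q_1$ is bounded on $[\frac12,1]$, and therefore on $[0,1]$.

Put $f=q_1\rho$ and $s=\sqrt{\alpha_*/L}$. Then $\theta_1=o(s)$, $s=o(\alpha_*)$ and $|1-f(\lambda)|\lesssim\lambda/\alpha_*$. Define
$$S_i=\int_{[0,s]}\lambda^if^2\,dm_z,\qquad i=0,1,2 .$$
By (13), $S_0\le(1+o(1))\delta^2$. For every fixed $s_0\in(0,1)$, Lemma 1(iv) gives
$$\theta_1S_1-S_2=\int_{(s,1]}\lambda(\lambda-\theta_1)f^2\,dm_z\ge(1-o(1))\,\|F((s_0,1])Bf(B)z\|^2 .$$
Since $\|Bf(B)y\|\ge\kappa$, the estimates (6) and (8) show that the last norm is at least $\kappa-C\Pi s_0-C\Pi s_0^{-N}\delta$. Letting first $\delta$ and then $s_0$ tend to zero, we conclude that
$$\theta_1S_1-S_2\ge(1-o(1))\kappa^2 .$$

Set $t=S_1/(\theta_1S_0)$. The Cauchy–Schwarz inequality $S_2\ge S_1^2/S_0$ yields $\theta_1^2S_0\,t(1-t)\ge(1-o(1))\kappa^2$. Thus $0<t<1$ and
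$$\frac{S_1}{\theta_1^2}=\frac{tS_0}{\theta_1}\le(1+o(1))\frac{S_0^{3/2}}\kappa\sqrt{t^3(1-t)}\le(1+o(1))\frac{3\sqrt3}{16}\,\delta^2L .$$

The filter of the aggregate is $(1-r)/\lambda=f/\theta_1+(1-f)/\lambda$. Together with (13), this gives
$$\|E([0,s])(x(z)-x^\dagger)\|\le\frac{\sqrt{S_1}}{\theta_1}+O\Big(\frac\delta{\sqrt{\alpha_*}}\Big)\le\Big(\frac{3^{3/4}}4+o(1)\Big)\delta\sqrt L .$$
The remaining part of the error is at most $s^{-1/2}\|Ax(z)-y\|\lesssim\delta/\sqrt s=o(\delta\sqrt L)$. All estimates are uniform in $z$, which completes the proof. ∎
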